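# An Exponential Topological Separation between One and Two Hidden ReLU Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the homeomorphism type of a decision region, with no information about its shape, can force an exponential gap between two fixed depths. A ReLU network on $\mathbb R^d$ with two hidden layers and $2d+2$ neurons can have a decision region homeomorphic to the sphere $S^{d-1}$. With one hidden layer, the smallest such network has $2^{\Theta(d)}$ neurons. The lower bound holds for arbitrary real weights, for every embedding, and for every closed manifold of dimension $d-1$ in place of the sphere. For closed manifolds of any fixed codimension we prove a lower bound of $2^{\Omega(\sqrt d)}$, and the bound stays superpolynomial up to codimension almost $\sqrt d$. Earlier exponential separations of a topological nature count holes and need unbounded depth. Here one additional layer and a space with a single hole suffice.

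## 1 Introduction

A classifier that reproduces one class of a data set exactly must also reproduce its topology. This makes topology a natural guide for choosing an architecture, and it raises the question of when topology alone calls for an additional layer.

A *ReLU network with $L$ hidden layers* is a map
$$F=T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1\colon\mathbb R^d\to\mathbb R,$$
where the $T_i$ are affine and $\sigma(t)=\max(0,t)$ acts on each coordinate. Its *size* is the number of hidden neurons. Its *decision region* is $X(F)=F^{-1}((-\infty,0])$.

Ergen and Grillo (2024) proved that, for fixed $d$, the Betti numbers of $X(F)$ can be exponential in the size when the depth grows, and are polynomial when the depth is bounded. Counting of this kind gives only polynomial gaps between two fixed depths, even if $d$ grows. Indeed, $L$ hidden layers of width $n\ge2$ produce $n^{O(Ld)}$ cells, which bounds the total Betti number. A sum of $d$ sawtooth functions with $n^{O(L)}$ teeth each already produces that many components, and it has one hidden layer.

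Ergen and Grillo therefore close by asking for finer invariants, and for spaces that are not decision regions of networks with two hidden layers. It is now known that two hidden layers compute every continuous piecewise linear (CPWL) function (Brunck et al., 2026; Zimmermann, 2026). What remains is the quantitative question: can the topological type of a decision region be cheap at one fixed depth and exponentially expensive at another?

**Definition 1.** For a topological space $X$, the *topological size* $s_L(X,d)$ is the least size of a ReLU network $F\colon\mathbb R^d\to\mathbb R$ with $L$ hidden layers such that $X(F)$ is homeomorphic to $X$. It is $\infty$ if there is no such network.

A lower bound on $s_L(X,d)$ has to hold for all embeddings of $X$ at once, however they are folded or distorted.

### 1.1 Main Results

Homology is taken with coefficients in $\mathbb Z/2$. We say that a space *has dimension less than $d$* if it contains no copy of a $d$-ball. Our first theorem answers the question above and determines the order of the exponent.

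**Theorem 2.** *For $d\ge 2$ we have $s_2(S^{d-1},d)\le 2d+2$ and*
$$2^{(d-2)/14}\le s_1(S^{d-1},d)\le 3^{d+1}+d .$$
*The lower bound holds for every space $X$ of dimension less than $d$ with $H_{d-1}(X)\neq0$. In particular, it holds for every closed $(d-1)$-manifold.*

The obstruction is not confined to spaces that separate $\mathbb R^d$. It survives when the network is given many spare dimensions.

**Theorem 3.** *Let $X$ have dimension less than $d$, and let $H_k(X)\ne0$, where $k=d-c$ and $k,c\ge1$. Then*
$$\log_2\bigl(3\,s_1(X,d)\bigr)>\min\left\{\sqrt{\frac{k}{156\,c}},\ \frac{k}{26\,c^2}\right\}.$$
*In particular, every closed $(d-c)$-manifold requires $2^{\Omega(\sqrt d)}$ neurons if $c$ is fixed, and superpolynomially many if $c=o(\sqrt{d/\log d})$.*

Some restriction on the codimension is necessary, as the following elementary constructions show.

**Proposition 4.**

1. *For $1\le c\le d$ we have $s_2(S^{d-c},d)\le 2d+3$ and $s_1(S^{d-c},d)\le d+1+c\,(3^{\lceil (d+1)/c\rceil}-1)$.*
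2. *Every nonempty compact polyhedron $X\subseteq\mathbb R^d$ has $s_1(X,d+1)<\infty$.*
3. *If $F\colon\mathbb R^d\to\mathbb R$ has size $s$ and any depth, then $s_1(X(F),d+s)\le10s+1$.*

The proof of Theorem 2 also restricts the geometry of arbitrary networks with one hidden layer, including those whose decision regions are full-dimensional.

**Corollary 5.** *Let $F\colon\mathbb R^d\to\mathbb R$ have one hidden layer of width $n$, and let $U$ be a bounded component of $\{F>0\}$. If the facets of $\overline U$ fall into $f$ parallel classes, then $n+f\ge2^{(d-2)/14}$.*

### 1.2 Related Work

#### 1.2.1 Topology and Neural Networks

Bianchini and Scarselli (2014) introduced Betti numbers of decision regions as a measure of expressivity, and Guss and Salakhutdinov (2018) studied them experimentally. The closest work to ours is that of Ergen and Grillo (2024), whose notion of decision region we use. Grigsby, Lindsey and Masden (2022) develop a Morse theory for ReLU networks. Topological obstructions are also known when the width is at most about the input dimension (Hanin and Sellke, 2017; Grigsby and Lindsey, 2022; Ren and Lim, 2026). Beshkov (2026) constructs networks whose images have prescribed Betti numbers. To our knowledge, no superpolynomial gap between two fixed depths has been derived from topology before.

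#### 1.2.2 Expressivity of ReLU Neural Networks

One hidden layer cannot compute the maximum of three numbers (Mukherjee and Basu, 2017). For approximation, Eldan and Shamir (2016) separate one from two hidden layers exponentially, and Safran (2026) gives an exponential hierarchy among fixed depths. These results fix the target function, and hardness of this kind need not survive a change of coordinates. For example, the indicator of a Euclidean ball is hard to approximate with one hidden layer (Safran and Shamir, 2017), while the homeomorphic $\ell_1$-ball is the decision region of $2d$ neurons.

Our proofs borrow two ideas. The dichotomy between few coincidences and a shrinking quotient in Lemma 7 is modelled on lower bounds for linear locally decodable codes with two queries (Goldreich et al., 2002; Dvir and Shpilka, 2007). The proof of Lemma 15 uses the coboundary expansion of the cube and the descent through dimensions from Gromov's topological overlap theorem (Gromov, 2010; Dotterrer, Kaufman and Wagner, 2018).

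### 1.3 Notation and Definitions

Logarithms are to base 2. A *flat* $G$ is a nonempty affine subspace, and its *direction* $\vec G$ is the parallel linear subspace. A function on a flat $E$ is *shallow* if
$$F=\ell+\sum_{H\in\mathcal K}\gamma_H|h_H| .$$
Here $\ell$ is affine, $\mathcal K$ is a finite set of distinct hyperplanes $H=\{h_H=0\}$ of $E$, and $\gamma_H\ne0$. The members of $\mathcal K$ are the *kinks* of $F$. Their union is the set of points near which $F$ is not affine.

One hidden layer of width $n$ computes a shallow function with at most $n$ kinks. The restriction of $F$ to a flat $G$ is again shallow, and collecting terms gives the following rule.

**(R)** Every kink of $F|_G$ has the form $H\cap G$ for a kink $H$ of $F$. If a hyperplane of $G$ has this form for exactly one kink $H$, then it is a kink of $F|_G$.

The hypothesis on the dimension of $X$ enters only through the next observation.

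**Observation 6.** If $X(F)$ has dimension less than $d$, then the open set $\{F<0\}$ is empty. Hence $F\ge0$ and $X(F)=F^{-1}(0)$.

Let $\mathcal D$ be a finite set of hyperplane directions. Its *trace* on a flat $G$ is
$$\mathcal D^G=\{a\cap\vec G: a\in\mathcal D,\ \vec G\not\subseteq a\}.$$
A direction $a\in\mathcal D$ is *isolated on $G$* if $\vec G\not\subseteq a$ and no other member of $\mathcal D$ has the same intersection with $\vec G$. The flat $G$ is *heavy* if $|\mathcal D^G|\le\frac78|\mathcal D|$.

**Lemma 7.** *Let $\mathcal D'\subseteq\mathcal D$ with $|\mathcal D'|\ge|\mathcal D|/2>0$. Consider a finite family of flats with nonnegative weights, none of them heavy. Then there is an $a\in\mathcal D'$ such that the flats on which $a$ is not isolated carry at most half of the total weight.*

Sections 2 to 4 present the arguments. Proofs that are not given there are in the appendix.

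## 2 Lower Bound in Codimension One

Suppose that a shallow function vanishes on the boundary of a bounded region and is positive inside. Where a kink reaches the boundary, either the boundary bends or a second kink cancels the first. Both are coincidences between directions. We restrict the function to one hyperplane after another and use these coincidences to lose a constant fraction of the directions at least every second step. The following class of functions is closed under all nonzero restrictions.

**Definition 8.** A *bump* on a flat $E$ is a CPWL function $g\colon E\to[0,\infty)$ with nonempty compact support that agrees with some shallow function $F$ on $\{g>0\}$.

Choose a hyperplane arrangement on whose cells $g$ is affine. A *crease* is a cell of codimension one whose two neighbouring full-dimensional cells carry different affine pieces. It is either convex or concave. It is a *zero crease* if $g$ vanishes on it. A zero crease is a *wall* if one of the two pieces is identically zero, and a *slit* otherwise.

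Let $N(g)$, $z(g)$ and $f(g)$ be the numbers of directions of creases, zero creases and walls. They do not depend on the arrangement, and $N(g)\ge z(g)\ge f(g)\ge1$ if $\dim E\ge1$.

Slits are an obstacle, because restricting to a slit can create many new walls. A first restriction, along a concave crease, either lowers $N$ or makes zero creases a minority.

**Lemma 9.** *Let $g$ be a bump on a flat of dimension at least 2. There is a hyperplane $H$ such that $g'=g|_H$ is a bump with*
$$f(g')\le f(g)\qquad\text{and}\qquad N(g')+z(g')\le N(g).$$

Once zero creases are a minority, a second restriction always makes progress. If some wall is heavy, we restrict to a generic parallel hyperplane. Otherwise we restrict to a typical crease, which few wall directions can cross.

**Lemma 10.** *Let $g$ be a bump on a flat of dimension at least 2, with $z(g)\le N(g)/2$. There is a hyperplane $H$ such that $g'=g|_H$ is a bump and one of the following holds:*

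1. *$N(g')\le\frac78N(g)$ and $f(g')\le f(g)$;*
2. *$N(g')\le N(g)$ and $f(g')\le\frac12f(g)$.*

**Proposition 11.** *Every bump $g$ on a flat of dimension $d\ge1$ has $N(g)\ge2^{(d-2)/14}$.*

**Proof.** Put $\Phi(g)=N(g)^6f(g)$, so that $\Phi(g)\le N(g)^7$. We show $\Phi(g)\ge2^{(d-2)/2}$ by induction on $d$. This is clear for $d\le2$.

Let $d\ge3$ and take $g'$ from Lemma 9. Then $\Phi(g')\le\Phi(g)$. If $z(g')>N(g')/2$, then $N(g')\le\frac23N(g)$, and so $\Phi(g')\le\Phi(g)/2$. Otherwise Lemma 10 applies to $g'$. Since $(7/8)^6<1/2$, it gives a bump $g''$ in dimension $d-2$ with $\Phi(g'')\le\Phi(g)/2$. In both cases $\Phi(g)\ge2\cdot2^{(d-4)/2}$. ∎

**Proof of Corollary 5.** The function $g=F\cdot\mathbf 1_U$ is a bump, since $F$ vanishes on $\partial U$. Its walls make up the facets of $\overline U$, and its other creases lie in kinks of $F$. Hence $N(g)\le n+f$. ∎

**Proof of the lower bound in Theorem 2.** Let $F$ have one hidden layer of width $n$, with $X(F)\cong X$. By Observation 6 we have $F\ge0$.

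Represent a nonzero class in $H_{d-1}(X(F))$ by a polyhedral cycle. It bounds a finite $d$-chain in $\mathbb R^d$. The support of this chain is not contained in $X(F)$, but its topological boundary is. So $\{F>0\}$ has a bounded component $U$.

Consider a wall of $g=F\cdot\mathbf 1_U$. The function $F$ vanishes on it, is positive on one side, and is nonnegative on the other. So the wall lies in a kink of $F$. Thus all creases of $g$ lie in kinks, and $n\ge N(g)\ge2^{(d-2)/14}$. ∎

## 3 Lower Bound in Higher Codimension

In higher codimension there is no enclosed region, so we follow a homology class instead. Fix an integer $m\ge2$.

**Definition 12.** An *instance* $I=(E,\mathcal A,P,F)$ consists of

- a flat $E$ and a set $\mathcal A$ of at most $m$ hyperplanes of $E$;
- a polytope $P$ that is an intersection of closed half-spaces bounded by members of $\mathcal A$;
- a shallow function $F$ on $E$, with all kinks in $\mathcal A$, that is nonnegative on $P$.

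We write $Y=P\cap F^{-1}(0)$, and $N(I)$ for the number of directions of kinks. The instance is *nontrivial* if $H_k(Y)\neq0$ for some $k\ge1$. In that case $k(I)$ is the largest such $k$, and $c(I)=\dim E-k(I)\ge1$.

On each closed cell of $\mathcal A$ inside $P$, the function $F$ is affine and nonnegative. So $Y$ is a union of closed cells. If $F$ has no kinks, then $Y$ is convex, and hence nontrivial instances have $N(I)\ge1$. Intersecting all the data with a flat $S$ that meets $P$ gives an instance $I\cap S$. By (R), its kink directions are traces of those of $I$.

For a hyperplane $H$, let
$$\Delta_H\colon H_k(Y)\to H_{k-1}(Y\cap H)$$
be the Mayer–Vietoris map for the two closed sides of $H$. We call $\Delta_H\zeta$ the *slice* of the class $\zeta$.

We simplify instances in two ways. First, we can pass to a hyperplane of any prescribed direction without increasing the codimension.

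**Lemma 13.** *Let $k\ge2$ and $H_k(Y)\ne0$. In every direction there is a hyperplane $H$ with $H_k(Y\cap H)\ne0$ or $H_{k-1}(Y\cap H)\ne0$.*

Second, kinks on which the slice of a class vanishes can be removed, unless the codimension drops.

**Lemma 14.** *Let $k\ge2$ and $0\ne\zeta\in H_k(Y)$. Let $\mathcal J$ be a set of kinks with $\Delta_H\zeta=0$ for all $H\in\mathcal J$. Then there is an instance $I'$ with one of the following properties:*

1. *$E'=E$, $H_k(Y')\ne0$, and the kinks of $F'$ are the kinks of $F$ outside $\mathcal J$;*
2. *$\dim E'=\dim E-2$, $H_{k-1}(Y')\ne0$, and $N(I')\le N(I)$.*

When neither simplification helps, we slice along a kink. The central lemma says that this cannot go on for long.

Consider flats $E=S_0\supset S_1\supset\dots\supset S_T$, where each $S_t$ is a kink of $F|_{S_{t-1}}$. Let $\mathcal G$ be the set of flats of codimension $c$ that are intersections of members of $\mathcal A$, so that $|\mathcal G|\le m^c$. Step $t$ is *critical* for $G\in\mathcal G$ if $G\cap S_{t-1}$ is nonempty and $\vec S_t$ is not isolated on it, with respect to the kink directions of $F|_{S_{t-1}}$. Let $w_t(G)=2^j$, where $j$ is the number of critical steps for $G$ among $1,\dots,t$. Put $W_t=\sum_{G\in\mathcal G}w_t(G)$.

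**Lemma 15.** *Let $k=\dim E-c>T$. If $2^{c+1}m^cW_T<2^T$, then $\Delta_{S_T}\circ\cdots\circ\Delta_{S_1}$ vanishes on $H_k(Y)$.*

The idea is as follows. Each slice can be computed from either side of its hyperplane, which gives $2^T$ cycles representing the iterated slice. A flat piece of $Y$ can cross a kink only at a critical step. Hence every cell occurs in few of these cycles, and in few of the chains that connect them. Expansion of the cube then produces a filling.

**Proposition 16.** *Let $I$ be nontrivial with $c(I)=c$ and $k(I)\ge13c\log m$. Then there is a nontrivial instance $I'$ with*
$$k(I')\ge k(I)-13c\log m,\qquad c(I')\le c,\qquad N(I')\le N(I),$$
*and with $c(I')<c$ or $N(I')\le\frac78N(I)$.*

**Proof of Theorem 3.** Let $F$ have one hidden layer of width $n$, with $X(F)\cong X$. By Observation 6 we have $F\ge0$.

Factoring out the common kernel of the weight vectors preserves the homotopy type of $X(F)$ and does not increase $c$. We may therefore assume $d\le n$. Choose a simplex $P$ so large that $H_k(X(F)\cap P)\ne0$. The kinks of $F$ and the facet hyperplanes of $P$ give a nontrivial instance $I$ with $m=3n$, $k(I)\ge k$ and $c(I)\le c$.

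Apply Proposition 16 as long as possible. The codimension and the number of directions never fall below 1. So there are at most $c-1+\log_{8/7}m\le c-1+6\log m$ steps. Each lowers the top degree by at most $13c\log m$, and at the end that degree is below $13c\log m$. Hence
$$k<13c^2\log m+78c\log^2m .$$
One of the two summands exceeds $k/2$, which is the claim. ∎

## 4 Upper Bounds

Adding nonnegative functions intersects their zero sets. To form unions of hyperplanes, we use the classical integral representation of the absolute value.

**Lemma 17.** *For $r\ge1$, the network*
$$Q_r(t)=-\sum_{\varepsilon\in\{-1,0,1\}^r\setminus\{0\}}\left(-\tfrac12\right)^{\|\varepsilon\|_1}\sigma(\langle\varepsilon,t\rangle)$$
*has $3^r-1$ neurons. It is nonnegative, and it vanishes exactly when some $t_j$ is zero.*

In barycentric coordinates, $Q_{d+1}$ cuts the boundary out of a simplex. Applied to $c$ blocks of coordinates separately, it cuts out a join of $c$ smaller spheres at a much lower cost. Appendix D carries this out and proves Proposition 4, together with the upper bounds in Theorem 2.

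In particular, $S^{d-c}$ has polynomial topological size at one hidden layer once $c\ge d/\log d$.

## 5 Extensions of the Results

**Other piecewise linear activations.** The proof of Theorem 2 counts only directions of kinks. Its lower bound therefore holds for the number $n$ of terms in
$$F(x)=\ell(x)+\sum_{i=1}^n\varphi_i(\langle a_i,x\rangle),$$
where $\ell$ is affine and the $\varphi_i$ are arbitrary CPWL functions, with any number of pieces.

**Nonnegative networks.** Both lower bounds hold for every nonnegative network with one hidden layer, whatever the dimension of its decision region. By the universal coefficient theorem, such a network of polynomial width has Betti numbers $\beta_{d-c}(X(F))=0$ for all $c=o(\sqrt{d/\log d})$ and all large $d$.

**Decision boundaries.** Let $G$ have one hidden layer of width $n$. Suppose that $G$ vanishes on no open set and that $\{G>0\}$ has a bounded component. Then the decision boundary $B=G^{-1}(0)$ satisfies the hypothesis of Theorem 2, and it is the decision region of $|G|$. Hence
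$$s_2(B,d)\le n+2\qquad\text{and}\qquad s_1(B,d)\ge2^{(d-2)/14}.$$
So every such classifier of polynomial width yields an exponential separation.

## 6 Conclusion, Limitations and Outlook

The homeomorphism type of a decision region can make a second hidden layer exponentially valuable. This happens for the sphere, whose Betti numbers are as small as those of any closed manifold of positive dimension.

The result concerns exact homeomorphism types. The hard regions have empty interior, so the networks that realize them are not topologically stable in the sense of Ergen and Grillo. The homotopy type of the sphere gives no obstruction, as the network $1-\|x\|_1$ shows. We do not know whether a superpolynomial topological gap between fixed depths exists for stable decision regions.

For $c\ge2$ our bounds do not match. We expect the sphere $S^{d-c}$ to need $2^{\Omega(d/c)}$ neurons, which would agree with Proposition 4. Whether topology separates two hidden layers from three is also open.

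## References

- K. Beshkov. Constructive bounds for the topological expressivity of neural networks. arXiv:2610.13931, 2026.
- M. Bianchini and F. Scarselli. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. *IEEE Trans. Neural Netw. Learn. Syst.* 25, 2014.
- A. Björner. Topological methods. In *Handbook of Combinatorics*, Elsevier, 1995.
- F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- D. Dotterrer, T. Kaufman and U. Wagner. On expansion and topological overlap. *Geom. Dedicata* 195, 2018.
- Z. Dvir and A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM J. Comput.* 36, 2007.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- E. Ergen and M. Grillo. Topological expressivity of ReLU neural networks. *COLT*, 2024. arXiv:2310.11130.
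- O. Goldreich, H. Karloff, L. Schulman and L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. *CCC*, 2002.
- J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM J. Appl. Algebra Geom.* 6, 2022.
- J. E. Grigsby, K. Lindsey and M. Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062, 2022.
- M. Gromov. Singularities, expanders and topology of maps. Part 2. *Geom. Funct. Anal.* 20, 2010.
- W. Guss and R. Salakhutdinov. On characterizing the capacity of neural networks using algebraic topology. arXiv:1802.04443, 2018.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
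- A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.
- J. Ren and L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.
- J. P. Zimmermann. Two hidden layer suffice: the caterpillar net. arXiv:2610.26795, 2026.

## Appendix A. Mathematical Background

### A.1 Polyhedral Geometry

Cells of an arrangement are closed. We write $\rho\lessdot\kappa$ if the cell $\rho$ is a facet of the cell $\kappa$. The affine hull of a cell of codimension $j$ is an intersection of $j$ hyperplanes of the arrangement. Given $\rho$ and a flat $G$, there are at most two cells $\kappa\gtrdot\rho$ with affine hull $G$, one on each side of $\rho$.

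**Proof of Lemma 7.** Suppose that $u$ directions are not isolated on $G$. Each of them either has no trace on $G$ or shares its trace with another one. So $|\mathcal D^G|\le|\mathcal D|-u/2$. If $G$ is not heavy, this gives $u<|\mathcal D|/4\le|\mathcal D'|/2$. A uniformly random $a\in\mathcal D'$ therefore fails to be isolated on $G$ with probability less than $1/2$. The claim follows by linearity of expectation. ∎

### A.2 Topology

Let $Y$ be a compact polyhedron, and let $H$ be a hyperplane with closed sides $H^\pm$. We use the natural exact Mayer–Vietoris sequence (Hatcher, 2002, Section 2.2)
$$H_k(Y\cap H)\to H_k(Y\cap H^+)\oplus H_k(Y\cap H^-)\to H_k(Y)\xrightarrow{\ \Delta_H\ }H_{k-1}(Y\cap H).$$
We also use the nerve theorem: a finite union of convex polytopes is homotopy equivalent to the nerve of the family (Björner, 1995, Section 10).

Identify the faces of the cube $[-1,1]^T$ with the words $s\in\{+,-,0\}^T$. The dimension of a face is its number of zeros. For a cochain $\alpha$ over $\mathbb Z/2$, let $|\alpha|$ be the size of its support and $\delta\alpha$ its coboundary. The following inequality is due to Gromov (2010). We include the short proof.

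**Lemma 18.** *For $j\ge1$, every $j$-cocycle $\alpha$ on the cube equals $\delta\eta$ for some $\eta$ with $|\eta|\le|\alpha|$.*

**Proof.** We use induction on $T$, the case $T=0$ being trivial. Split $\alpha=(\alpha^+,\alpha^-,\alpha^0)$ according to the last letter. Then $\alpha^\pm$ are $j$-cocycles on the smaller cube, and $\delta\alpha^0=\alpha^++\alpha^-$.

By symmetry, assume $|\alpha^+|\le|\alpha^-|$. Write $\alpha^+=\delta\eta'$ with $|\eta'|\le|\alpha^+|$. Then $\eta=(\eta',\eta'+\alpha^0,0)$ satisfies $\delta\eta=\alpha$ and $|\eta|\le2|\alpha^+|+|\alpha^0|\le|\alpha|$. ∎

## Appendix B. Lower Bound in Codimension One

Throughout, $g$ is a bump on a flat of dimension at least 2, and $F$ is its shallow function. We use three immediate facts.

- **(B1)** Zero creases are convex, because $g\ge0$.
- **(B2)** At a crease that is not a wall, $g=F$ on both sides. So the crease lies in a kink $H$ of $F$, and it is convex if and only if $\gamma_H>0$.
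- **(B3)** Wherever $g>0$, every kink of $F$ produces a crease of $g$.

### B.1 The Planar Picture

Let $H$ be a hyperplane on which $g$ is not identically zero. Then $g|_H$ is a bump. Add $H$ to the arrangement, and let $\rho$ be a crease of $g|_H$. Place the origin in the relative interior of $\rho$ and intersect with the plane orthogonal to $\rho$.

Near the origin, full-dimensional cells appear as sectors and the creases of $g$ through $\rho$ appear as rays. The hyperplane $H$ appears as two opposite rays $r^+$ and $r^-$. Distinct lines in this plane correspond to hyperplanes with distinct directions, and any two of these directions intersect in the direction of $\rho$.

If $\rho$ is a zero crease of $g|_H$, then all pieces of $g$ around $\rho$ vanish on $\rho$. They are then determined by the linear functions they induce on the sectors. In this case we name the rays so that $g>0$ on $r^+\setminus\{0\}$.

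**Lemma 19.**

1. *Every crease of $g|_H$ lies in a crease of $g$ that is not contained in $H$. So the crease directions of $g|_H$ are traces of those of $g$.*
2. *If $H$ contains no slit, then every wall of $g|_H$ lies in a wall of $g$ that is not contained in $H$. So $f(g|_H)\le f(g)$.*

**Proof.** For the first claim, suppose that all crease rays lie in $H$. Near the origin, $g$ is then affine on a closed side of $H$, and hence on $H$. This contradicts the choice of $\rho$.

For the second claim, let $\rho$ be a wall of $g|_H$, so that $g=0$ on $r^-$. Since $r^-$ is not a slit, $g$ vanishes on a sector next to it. Extend this sector to a maximal run of consecutive sectors on which $g$ vanishes. As $g$ is positive near $r^+\setminus\{0\}$, the run has two distinct boundary rays, and neither is $r^+$. Both are walls, and at least one is not in $H$. ∎

### B.2 Proof of Lemma 9

A CPWL function whose creases are all convex is convex, and a convex function with compact support is zero. So $g$ has a concave crease. Let $H$ be its affine hull.

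By (B1), this crease is not a zero crease, so $g'=g|_H$ is a bump. By (B2) we have $\gamma_H<0$, and hence $H$ contains no slit. Lemma 19 gives $f(g')\le f(g)$.

Let $\rho$ be a zero crease of $g'$. By (B2) and (B3), the ray $r^+$ is a concave crease of $g$. We claim that the crease rays outside $H$ do not all lie on one line.

Suppose that they lie on the line spanned by a short vector $u$. Let $v$ be a short nonzero vector on $r^+$. Then $g$ is linear on the sector between $v$ and $u$, and on the sector between $v$ and $-u$. Therefore
$$g(v+u)+g(v-u)=2g(v)+g(u)+g(-u)\ge2g(v).$$
This contradicts the concavity of the crease $r^+$, and proves the claim.

Thus each of the $z(g')$ directions of zero creases of $g'$ is the trace of at least two crease directions of $g$. By Lemma 19, every other crease direction of $g'$ is the trace of at least one. Hence $N(g)\ge N(g')+z(g')$. ∎

### B.3 Proof of Lemma 10

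Let $\mathcal D$ be the set of crease directions of $g$. Suppose first that some wall direction is heavy for $\mathcal D$. Choose a hyperplane $H$ with this direction that meets $\{g>0\}$ and contains no crease. By Lemma 19, the first alternative holds.

Now suppose that no wall direction is heavy. Let $\mathcal D'\subseteq\mathcal D$ consist of the directions that are not directions of zero creases. By hypothesis, $|\mathcal D'|\ge|\mathcal D|/2$. Lemma 7 gives an $a\in\mathcal D'$ that fails to be isolated on at most $f(g)/2$ wall directions.

Let $H$ be the affine hull of a crease with direction $a$. Then $H$ contains no zero crease. So $g'=g|_H$ is a bump, and $H$ is a kink of $F$ by (B2). Lemma 19 gives $N(g')\le N(g)$.

Let $\rho$ be a wall of $g'$. By Lemma 19, it lies in a wall of $g$ with affine hull $G\ne H$. We claim that $a$ is not isolated on $G$.

Suppose that it is. In the planar picture, all crease rays then lie in $H$ or $G$, so $g$ is linear on each of the four quadrants. The function $g$ vanishes on $r^-$ and $H$ contains no zero crease, so $r^-$ is not a crease. Hence $g$ is linear on the side of $G$ that contains $r^-$. It is nonnegative there and vanishes on $r^-$, so it vanishes on this whole closed side. In particular it vanishes on both rays of $G$.

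The two linear functions next to $r^+$ now agree on $r^+$ and both vanish on the line $G$. So they are equal, and $r^+$ is not a crease. This contradicts (B3) and proves the claim.

Every wall direction of $g'$ is therefore the trace of one of at most $f(g)/2$ wall directions of $g$. This is the second alternative. ∎

## Appendix C. Lower Bound in Higher Codimension

### C.1 Proof of Lemma 13

Let $h$ be an affine function whose level sets have the given direction. Let $t_1<\dots<t_r$ be its values at the vertices of $Y$, and choose
$$u_0<t_1<u_1<\dots<t_r<u_r .$$
If $H_{k-1}(Y\cap\{h=u_i\})\ne0$ for some $i$, we are done. Otherwise the Mayer–Vietoris sequence shows that $H_k(Y)$ is generated by classes from the slabs $Y\cap\{u_{i-1}\le h\le u_i\}$. So some slab has nonzero $H_k$.

A cell of $Y$ meets the $i$-th slab if and only if it meets $\{h=t_i\}$. Nonempty intersections of cells are cells. Thus the slab and $Y\cap\{h=t_i\}$ are covered by families of convex polytopes with the same nerve, and they are homotopy equivalent. ∎

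### C.2 Proof of Lemma 14

We use induction on $|\mathcal J|$. If $\mathcal J$ is empty, take $I'=I$.

Otherwise pick $H\in\mathcal J$. Since $\Delta_H\zeta=0$, the class $\zeta$ is the sum of the images of two classes $\zeta^\pm\in H_k(Y\cap H^\pm)$. Say $\zeta^+\ne0$.

Suppose that $H_{k-1}(Y\cap H\cap H')\ne0$ for some other $H'\in\mathcal J$. Then $H\cap H'$ is a flat of codimension two, and $I\cap(H\cap H')$ has the second property.

Now suppose that all these groups vanish. For each $H'\in\mathcal J\setminus\{H\}$, the map
$$H_{k-1}(Y\cap H'\cap H^+)\oplus H_{k-1}(Y\cap H'\cap H^-)\to H_{k-1}(Y\cap H')$$
is then injective. By naturality it sends $(\Delta_{H'}\zeta^+,\Delta_{H'}\zeta^-)$ to $\Delta_{H'}\zeta=0$. So $\Delta_{H'}\zeta^+=0$.

Replace $P$ by $P\cap H^+$, and replace the term $|h_H|$ of $F$ by the affine function that it equals on $H^+$. This gives an instance with zero set $Y\cap H^+$ in which $H$ is no longer a kink. Apply the induction hypothesis to $\zeta^+$ and $\mathcal J\setminus\{H\}$. ∎

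### C.3 Proof of Lemma 15

Each $S_t$ is an intersection of members of $\mathcal A$. So $Y\cap S_t$ is a subcomplex of $Y$, and we can work with cellular chains. Let $Z$ be a $k$-cycle of $Y$.

**Step 1: a cube of slices.** Fix $t$. Every cell of $Y\cap S_{t-1}$ either lies in $S_t$ or has its relative interior on one open side of $S_t$. Let $\pi_0,\pi_+,\pi_-$ be the corresponding projections of chains. Define maps into the chains of $Y\cap S_t$ by
$$\Psi_t^0=\pi_0,\qquad\Psi_t^\pm=\pi_0\partial\pi_\pm=\partial\pi_\pm+\pi_\pm\partial .$$
Thus $\Psi_t^\pm$ sends a cell on the side $\pm$ to its facet in $S_t$, if it has one, and to zero otherwise. Both $\Psi_t^+$ and $\Psi_t^-$ induce $\Delta_{S_t}$, and
$$\partial\Psi_t^\pm=\Psi_t^\pm\partial,\qquad\partial\Psi_t^0+\Psi_t^0\partial=\Psi_t^++\Psi_t^- .$$

For a $j$-dimensional face $s\in\{+,-,0\}^T$ of the cube, put
$$Z_s=\Psi_T^{s_T}\cdots\Psi_1^{s_1}Z .$$
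This is a chain of dimension $k-T+j$ in $Y\cap S_T$. The identities above show that $\partial Z_s$ is the sum of the $Z_{s'}$ over the facets $s'$ of $s$.

Say that a cell $\rho$ of $Y\cap S_T$ has *level* $j$ if its dimension is $k-T+j$. We consider the levels $0,\dots,c$, and there are no higher ones. For $\rho$ of level $j$, let $\alpha_\rho(s)$ be the coefficient of $\rho$ in $Z_s$. Then $\alpha_\rho$ is a $j$-cochain on the cube, and
$$\delta\alpha_\rho=\sum_{\kappa\gtrdot\rho}\alpha_\kappa. \tag{1}$$
Here and below, sums over cells range over the cells of $Y\cap S_T$.

**Step 2: sparsity.** We claim that $|\alpha_\rho|\le W_T$.

If $\alpha_\rho(s)=1$, then there are cells $\tau_0,\dots,\tau_T=\rho$ of $Y$ with $\dim\tau_0=k$ and $\tau_t=\Psi_t^{s_t}\tau_{t-1}$. The affine hull $G$ of $\tau_0$ belongs to $\mathcal G$. By induction, the affine hull of $\tau_t$ is $G_t=G\cap S_t$.

Fix $G$ and reconstruct the sequence backwards from $\rho$. If $G_{t-1}\subseteq S_t$, then $\tau_{t-1}=\tau_t$ and $s_t=0$. Otherwise there are at most two choices for $(\tau_{t-1},s_t)$, one on each side of $S_t$.

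Suppose that both cells lie in $Y$. Then $F|_{G_{t-1}}$ vanishes near a point of $G_t$, so $G_t$ is not one of its kinks. By (R), a second kink $H'\neq S_t$ of $F|_{S_{t-1}}$ satisfies $H'\cap G_{t-1}=G_t$. The hyperplanes $H'$ and $S_t$ meet, so their directions differ. Hence step $t$ is critical for $G$.

So each $G$ accounts for at most $w_T(G)$ faces $s$. Summing over $G$ proves the claim.

**Step 3: descent.** Going down from level $c$ to level $0$, we define
$$\xi_\rho=\alpha_\rho+\sum_{\kappa\gtrdot\rho}\eta_\kappa ,$$
and, if $\rho$ has positive level, a cochain $\eta_\rho$ with $\delta\eta_\rho=\xi_\rho$ and $|\eta_\rho|\le|\xi_\rho|$. Lemma 18 provides $\eta_\rho$, because $\xi_\rho$ is a cocycle. Indeed, by (1) and $\partial^2=0$,
$$\delta\xi_\rho=\sum_{\kappa\gtrdot\rho}(\alpha_\kappa+\xi_\kappa)=\sum_{\lambda\gtrdot\kappa\gtrdot\rho}\eta_\lambda=0 .$$

Let $\rho$ have level $0$, so that it has codimension $c$ in $S_T$. Unrolling the inequality $|\xi_\rho|\le W_T+\sum_{\kappa\gtrdot\rho}|\xi_\kappa|$ shows that $|\xi_\rho|$ is at most $W_T$ times the number of sequences
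$$\rho=\rho_0\lessdot\rho_1\lessdot\dots\lessdot\rho_i,\qquad0\le i\le c .$$
For fixed $i$, the affine hulls in such a sequence are determined by a list of $c$ members of $\mathcal A$. The first $c-i$ cut the hull of $\rho_i$ out of $S_T$, and each further member cuts out the next smaller hull. Given the hulls, there are at most $2^i$ sequences. Therefore
$$|\xi_\rho|\le2^{c+1}m^cW_T<2^T .$$

Being a $0$-cocycle, $\xi_\rho$ is constant on the $2^T$ vertices of the cube. So $\xi_\rho=0$. Evaluating at a vertex $s$, for all $\rho$ of level $0$, gives
$$Z_s=\partial\Bigl(\sum_{\kappa\text{ of level }1}\eta_\kappa(s)\,\kappa\Bigr).$$
Since $Z_s$ represents $\Delta_{S_T}\cdots\Delta_{S_1}[Z]$, this class is zero. ∎

### C.4 Proof of Proposition 16

Let $k=k(I)$ and $T=\lceil10c\log m\rceil$. Then $T+c+1\le13c\log m\le k$. Fix a nonzero class $\zeta_0\in H_k(Y)$.

We try to construct flats $S_0\supset\dots\supset S_T$ as in Lemma 15 such that
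$$\zeta_t=\Delta_{S_t}\cdots\Delta_{S_1}\zeta_0\ne0\qquad\text{and}\qquad W_t\le(3/2)^tm^c. \tag{2}$$
This holds for $t=0$. Suppose that it holds for some $t<T$. The class $\zeta_t$ has degree $k-t\ge c+2$. So the set $\mathcal D$ of kink directions of $F|_{S_t}$ is nonempty, and $|\mathcal D|\le N(I)$.

Call a direction in $\mathcal D$ *essential* if some kink $H$ with that direction has $\Delta_H\zeta_t\ne0$.

**Case 1: some nonempty flat $G\cap S_t$ with $G\in\mathcal G$ is heavy for $\mathcal D$.** Let $r\le c$ be its codimension in $S_t$. Applying Lemma 13 $r$ times gives a flat $S\subseteq S_t$ with the same direction as $G\cap S_t$, such that $Y\cap S$ has nonzero homology in some degree at least $k-t-r$. Then $I'=I\cap S$ has $c(I')\le c$ and $N(I')\le\frac78N(I)$.

**Case 2: fewer than half of the directions are essential.** Apply Lemma 14 to $I\cap S_t$ and $\zeta_t$, with $\mathcal J$ the set of all kinks whose direction is not essential. Its first outcome gives $c(I')\le c$ and $N(I')\le N(I)/2$. Its second outcome gives $c(I')\le c-1$ and $N(I')\le N(I)$.

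In Cases 1 and 2 we have $k(I')\ge k-T-c$, and the proposition follows.

**Case 3: neither of the above.** Apply Lemma 7 to the essential directions and the nonempty flats $G\cap S_t$, with weights $w_t(G)$. It gives an essential direction that fails to be isolated on at most half of the weight. Let $S_{t+1}$ be a kink with this direction and with $\Delta_{S_{t+1}}\zeta_t\ne0$. At most half of the weight is doubled, so (2) holds for $t+1$.

It remains to show that Case 3 cannot occur $T$ times. Since $\log(4/3)>0.4$ and $m\ge2$, we have
$$(4/3)^T>m^{4c}\ge2^{c+1}m^{2c}.$$
Together with (2) for $t=T$, this would give $2^{c+1}m^cW_T<2^T$. Lemma 15 would then yield $\zeta_T=0$, contradicting (2). ∎

## Appendix D. Upper Bounds

### D.1 Proof of Lemma 17

Put $b_\varepsilon=(-\frac12)^{\|\varepsilon\|_1}$ for $\varepsilon\in\{-1,0,1\}^r$, and note that $\sum_\varepsilon b_\varepsilon=0$. Expanding each cosine into exponentials gives
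$$\prod_{j=1}^r(1-\cos ut_j)=\sum_\varepsilon b_\varepsilon\cos(u\langle\varepsilon,t\rangle)=-\sum_\varepsilon b_\varepsilon\bigl(1-\cos(u\langle\varepsilon,t\rangle)\bigr).$$
We use $\int_0^\infty(1-\cos ua)\,u^{-2}\,du=\frac\pi2|a|$ and the symmetry $b_\varepsilon=b_{-\varepsilon}$ to obtain
$$Q_r(t)=\frac1\pi\int_0^\infty\prod_{j=1}^r(1-\cos ut_j)\,\frac{du}{u^2}.$$
The integrand is nonnegative. It vanishes identically if and only if some $t_j$ is zero. ∎

### D.2 Proof of Proposition 4

**Spheres.** Let $k=d-c$. The function
$$\Bigl|\sum_{i\le k+1}|x_i|-1\Bigr|+\sum_{i>k+1}|x_i|$$
vanishes exactly on a $k$-sphere. It needs $2d$ neurons in the first hidden layer and three in the second, or two if $c=1$.

For one hidden layer, let $\lambda_0,\dots,\lambda_d$ be barycentric coordinates on $\mathbb R^d$. Partition the indices into $c$ nonempty blocks $B_1,\dots,B_c$, each of size at most $\lceil(d+1)/c\rceil$. Put
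$$F=\sum_{j=0}^d\sigma(-\lambda_j)+\sum_{i=1}^cQ_{|B_i|}\bigl((\lambda_j)_{j\in B_i}\bigr).$$
Then $X(F)$ consists of the points of the simplex that have a zero coordinate in every block. This is the join of the boundaries of the simplices spanned by the blocks. It is a sphere of dimension $\sum_i(|B_i|-1)-1=d-c$. For $c=1$ these two constructions give the upper bounds in Theorem 2.

**Compact polyhedra.** Choose affine functions $g_1,\dots,g_r$ such that $X$ is a union of cells $\tau_1,\dots,\tau_q$ of their arrangement. Let $\psi=\sum_j|g_j|$. Let $e_{ij}\in\{-1,0,1\}$ be the sign of $g_j$ on the relative interior of $\tau_i$, and put
$$p_i(x,t)=t-\sum_je_{ij}g_j(x).$$
On the epigraph $\{t\ge\psi(x)\}$, the function $p_i$ vanishes exactly when $t=\psi(x)$ and $x\in\tau_i$. So the decision region of
$$\sum_{\varepsilon\in\{\pm1\}^r}\sigma\Bigl(\sum_j\varepsilon_jg_j(x)-t\Bigr)+Q_q(p_1,\dots,p_q)$$
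is the graph of $\psi$ over $X$.

**Deep networks.** We use the standard complementarity description of a ReLU. Introduce a new input $y_j$ for the output of each hidden neuron of $F$. The preactivation $u_j$ of that neuron and the network output $u$ become affine functions of $(x,y)$. The expression
$$\sigma(-y_j)+\sigma(u_j-y_j)+Q_2(y_j,\,y_j-u_j)$$
uses ten neurons, is nonnegative, and vanishes exactly when $y_j=\sigma(u_j)$. Add these $s$ expressions and $\sigma(u)$. The decision region of the sum is the graph of a continuous map over $X(F)$, and so it is homeomorphic to $X(F)$. ∎
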